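\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\iprod}[2]{\left\langle #1,\,#2\right\rangle}

\title{\bfseries An Elementary Analysis of Frank-Wolfe\\ in Probability Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kent, Blanchet and Glynn bounded the iteration and sample complexity of a Frank-Wolfe method for minimizing a H\"older smooth functional of a probability measure under a {\L}ojasiewicz inequality. Their proof passes through strong duality for distributionally robust optimization, subdifferential calculus, and the continuity equation. We give a short, self-contained proof that uses none of these. Both the decrease of the objective and the accuracy of each step follow from integrating Taylor's inequality against a coupling. The argument also improves the number of samples per iteration, whose order no longer depends on the H\"older exponent.
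\end{abstract}

\section{Introduction.}

Many estimation and learning tasks ask for a probability distribution that minimizes a loss,
\begin{equation}\label{eq:problem}
  \inf\left\{J(\mu) : \mu\in S\right\},\qquad S\subseteq\Pc_2(\R^d),
\end{equation}
where $\Pc_2(\R^d)$ is the set of Borel probability measures with finite second moment. Kent, Blanchet and Glynn \cite{KBG} proposed a Frank-Wolfe method for \eqref{eq:problem}. At the current measure $\mu$, it replaces $J$ by the integral of a smooth function $\phi$ and approximately solves
\begin{equation}\label{eq:step}
  \inf\left\{\int\phi\,d\nu : \Wc(\nu,\mu)\le\delta\right\},
\end{equation}
where $\Wc$ is the Wasserstein distance of order 2. Their main theorem \cite[Theorem 2]{KBG} bounds the number of such steps and the number of samples that each one consumes.

Problem \eqref{eq:step} is the basic problem of distributionally robust optimization (DRO), and \cite{KBG} treats it by developing a general duality theory. The method, however, only meets \eqref{eq:step} with smooth $\phi$ and small $\delta$. This raises two questions. First, how much Wasserstein geometry is needed to show that a step makes progress? Second, can a step be computed and certified without studying a dual problem? We show that the existence of optimal couplings is the only geometric fact required, and that a step is certified by one scalar inequality.

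\subsection{Previous work.}

The proof in \cite{KBG} is the closest to ours. The conference version \cite{KLBG} is also built on strong duality, and we know of no other proof of the theorem. We keep the plan of \cite{KBG}: prove a descent inequality, and compute each step by bisecting over a family of proximal maps. The arguments that carry out this plan are what we replace.

Zhang, Yang and Gao \cite{ZYG} later found a short proof of strong duality in DRO, and Lanzetti, Bolognani and D\"orfler \cite{LBD} derived optimality conditions for problems such as \eqref{eq:step}. A shorter duality proof would still leave the analysis of the dual function and of the outer loop in place. Local minimization over balls has also been studied for potential--interaction energies \cite{WGDS} and in normed spaces \cite{RQ}. The Frank-Wolfe recursion of \cite{YHP} moves along mixtures of measures and is a different algorithm.

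Our tools are classical. That a minimizer of a Lagrangian is optimal for the constraint level it attains is Everett's principle \cite{Everett}. Mor\'e and Sorensen \cite{MS} use it to certify approximate trust-region steps, and Sinha et al.\ \cite{SNVD} apply it to Wasserstein balls with smooth losses. Comparing a step with a normalized gradient step is the Cauchy point argument \cite{CGT}; for measures it appears in \cite{BDOW,WGDS}. Counting iterations by an integral is a form of the desingularization argument for {\L}ojasiewicz inequalities \cite{BNPS}, and our estimator is the median of means \cite{LM}. Our contribution is to show that these tools suffice, once the bisection is run on the quantity \eqref{eq:slackinformal} below.

\section{Main result.}

We prove the following statement, which contains \cite[Theorem 2]{KBG}.

\begin{theorem}[Informal; see Theorem \ref{thm:main}]
Let $J$ be locally $\alpha$-H\"older smooth and satisfy a {\L}ojasiewicz inequality with exponent $\theta$. Put $\alpha^*=(1+\alpha)/\alpha$ and $p=1-\alpha^*\theta$. From an initial optimality gap $r_0$, the Frank-Wolfe method reaches gap $\epsilon$ in $\widetilde O(r_0^{p_+}\epsilon^{-p_-})$ iterations. Each iteration can be performed with $\widetilde O(\epsilon^{-4\theta})$ samples from the initial distribution.
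\end{theorem}

The sample bound in \cite{KBG} is $\widetilde O(\epsilon^{-2\alpha^*\theta})$. Since $\alpha^*\ge2$, ours is the same when $\alpha=1$ and smaller when $\alpha<1$. Both bounds hide the same fourth moment (Remark \ref{rem:moment}).

The idea is as follows. Let $m_\lambda$ be the implicit gradient step for $\phi$ with step size $1/\lambda$, and consider
\begin{equation}\label{eq:slackinformal}
  e(\lambda)=\lambda\delta-\norm{\nabla\phi\circ m_\lambda}_{L^2(\mu)}.
\end{equation}
If $e(\lambda)\ge0$, the image of $\mu$ under $m_\lambda$ is feasible for \eqref{eq:step}, and Taylor's inequality shows that its error is at most $\delta e(\lambda)$. The method tolerates an error $\delta\eta$, with $\eta$ of order $\epsilon^\theta$. The radius therefore cancels, and it is enough to find $\lambda$ with $0\le e(\lambda)\le\eta$. This takes logarithmically many estimates of a gradient norm, a task that the method already performs in its stopping test. The table shows what this replaces.

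\begin{center}\small
\begin{tabular}{p{0.53\textwidth}p{0.39\textwidth}}
\hline
In \cite{KBG} & Here\\ \hline
Strong duality, by measurable selection and Fenchel duality (Appendices A--C) & One pointwise inequality, Lemma \ref{lem:prox}(c)\\[2pt]
Supergradients of the dual, their H\"older continuity, and location of the dual optimum (Appendices D--F) & Two triangle inequalities, Lemma \ref{lem:prox}(a),(b)\\[2pt]
Continuity equation, cutoff approximation, and Kantorovich potentials (Appendices J, K) & Taylor's inequality \eqref{eq:taylor}\\[2pt]
Three recursions, each with two regimes (Appendix K) & One integral\\ \hline
\end{tabular}
\end{center}

The results of \cite{KBG} on general costs and penalties are of separate interest and are not reproved. Our proofs are in the appendix.

\section{Preliminaries on Wasserstein geometry.}

\subsection{Notation and terminology}

We write $\norm{\cdot}$ for the Euclidean norm, $m_\#\mu$ for the image of $\mu$ under a map $m$, and $p_\pm=\max(\pm p,0)$. The notation $\widetilde O$ refers to $\epsilon\to0$ and omits logarithmic factors. For $\mu,\nu\in\Pc_2(\R^d)$,
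\[
  \Wc^2(\mu,\nu)=\min_\gamma\int\norm{x-y}^2\,d\gamma(x,y),
\]
where $\gamma$ ranges over couplings of $\mu$ and $\nu$. The minimum is attained \cite[Theorem 4.1]{Villani}. Coupling $x$ with $x+v(x)$ shows that
\begin{equation}\label{eq:push}
  \Wc\big((\mathrm{id}+v)_\#\mu,\,\mu\big)\le\norm{v}_{L^2(\mu)}.
\end{equation}

A function $\phi:\R^d\to\R$ is \emph{$L$-smooth} if $\nabla\phi$ is $L$-Lipschitz, with $L>0$. Integration along a segment gives Taylor's inequality
\begin{equation}\label{eq:taylor}
  \big|\phi(y)-\phi(x)-\iprod{\nabla\phi(x)}{y-x}\big|\le\frac L2\norm{y-x}^2 .
\end{equation}
Both $\phi$ and $\norm{\nabla\phi}^2$ grow at most quadratically, so they are integrable under every measure in $\Pc_2(\R^d)$. A \emph{$\zeta$-solution} of \eqref{eq:step} is a feasible measure whose value is within $\zeta$ of the infimum.

\subsection{Smoothness and {\L}ojasiewicz inequalities}

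Let $J$ be real valued on $S$, and let $F(\mu)\in L^2(\mu;\R^d)$ be its Wasserstein derivative at $\mu\in S$. We use $F$ only through the next three definitions, which come from \cite{KBG}, so it may be any family of vector fields that satisfies them. We do not need $S$ to be geodesically convex.

\begin{definition}[Derivative oracle]
An \emph{$L$-smooth oracle} $\Theta$ takes sample access to $\mu\in S$ and a tolerance $\hat\epsilon>0$. It returns an $L$-smooth $\phi$ with $\norm{\nabla\phi-F(\mu)}_{L^2(\mu)}\le\hat\epsilon$.
\end{definition}

\begin{definition}[H\"older smoothness]
Let $0<\alpha\le1$ and $T,\Delta_1>0$. We call $J$ \emph{locally $\alpha$-H\"older smooth} on $S$ if any $\mu,\nu\in S$ with $\Wc(\mu,\nu)\le\Delta_1$ have an optimal coupling $\gamma$ for which
\begin{equation}\label{eq:holder}
  J(\nu)\le J(\mu)+\int\iprod{F(\mu)(x)}{y-x}d\gamma(x,y)+\frac{T}{1+\alpha}\Wc^{1+\alpha}(\mu,\nu).
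\end{equation}
\end{definition}

\begin{definition}[{\L}ojasiewicz inequality]
Write $r(\mu)=J(\mu)-\inf_S J$. The \emph{{\L}ojasiewicz inequality} with parameters $\tau,\theta>0$ is
\begin{equation}\label{eq:loja}
  \tau\, r(\mu)^\theta\le\norm{F(\mu)}_{L^2(\mu)}\qquad\text{for all }\mu\in S.
\end{equation}
\end{definition}

\section{The Frank-Wolfe algorithm.}

Algorithm \ref{alg:fw} is the method of \cite{KBG}. Its radius is given by the non-decreasing function
\[
  \delta(s)=\min\big(\beta_1,\ \beta_2s,\ \beta_3s^{1/\alpha}\big).
\]

\begin{algorithm}[H]
\caption{Frank-Wolfe method for \eqref{eq:problem}}\label{alg:fw}
\begin{algorithmic}
\Require oracle $\Theta$, initial measure $\mu_0$, tolerances $\hat\epsilon,\bar\epsilon,\widetilde\epsilon$, threshold $\sigma$, parameters $\alpha,\beta_1,\beta_2,\beta_3,k$
\For{$i=1,\dots,k$}
  \State $\phi_i\gets\Theta(\mu_{i-1},\hat\epsilon)$
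  \State find $s$ with $s\le\norm{\nabla\phi_i}_{L^2(\mu_{i-1})}\le s+\bar\epsilon$
  \State \textbf{if} $s\le\sigma$ \textbf{then return} $\mu_{i-1}$
  \State $\delta\gets\delta(s)$
  \State $\mu_i\gets$ a $\delta\widetilde\epsilon$-solution of \eqref{eq:step} with $\phi=\phi_i$ and $\mu=\mu_{i-1}$
\EndFor
\State \Return $\mu_k$
\end{algorithmic}
\end{algorithm}

The hypotheses are also those of \cite{KBG}.

\begin{assumption}[Smoothness]\label{asm:smooth}
$J$ is locally $\alpha$-H\"older smooth on $S$ and has an $L$-smooth oracle.
\end{assumption}

\begin{assumption}[Local richness]\label{asm:rich}
There is $\Delta_2>0$ such that the solution of \eqref{eq:step} lies in $S$ whenever $\mu\in S$, $\phi$ is $L$-smooth and $0<\delta\le\Delta_2$.
\end{assumption}

\begin{assumption}[{\L}ojasiewicz]\label{asm:loja}
$J$ satisfies \eqref{eq:loja}.
\end{assumption}

Fix $\mu_0\in S$ and $0<\epsilon<r_0:=r(\mu_0)$; for larger $\epsilon$ no step is needed. Put $\eta=\tau\epsilon^\theta/16$ and choose
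\begin{gather}
  \hat\epsilon=\bar\epsilon=\widetilde\epsilon=\eta,\qquad \sigma=8\eta,\qquad
  \beta_1=\min(\Delta_1,\Delta_2),\qquad\beta_2=\frac1{8L},\qquad\beta_3=(8T)^{-1/\alpha},\label{eq:params}\\
  k=\left\lceil\int_\epsilon^{r_0}\frac{dt}{\omega(t)}\right\rceil,\qquad\text{where}\quad
  \omega(t)=\frac{\tau t^\theta}{4}\,\delta\!\left(\frac{\tau t^\theta}{2}\right).\label{eq:k}
\end{gather}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{asm:smooth}--\ref{asm:loja} hold, and choose the parameters by \eqref{eq:params} and \eqref{eq:k}.
\begin{enumerate}
\item[(i)] Every run of Algorithm \ref{alg:fw} with iterates in $S$ returns a measure $\mu^*$ with $r(\mu^*)\le\epsilon$. With $p=1-\alpha^*\theta$ and a constant $C$ depending only on $\alpha,T,L,\tau,\Delta_1,\Delta_2$,
\begin{equation}\label{eq:iterations}
  k\le 1+C(r_0-1)_+ + C\,r_0^{p_+}\epsilon^{-p_-}\ln(r_0/\epsilon)
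  =\widetilde O\big(r_0^{p_+}\epsilon^{-p_-}\big).
\end{equation}
\item[(ii)] Let $0<q<1$, and let $M\ge\eta$ be an upper bound on the norms $\norm{\nabla\phi_i}_{L^4(\mu_{i-1})}$. Algorithm \ref{alg:fw} can be implemented so that, with probability at least $1-q$, every iteration is performed correctly and every iterate lies in $S$. With $N=1+\lceil\log_2(8M/\eta)\rceil$, each iteration uses at most
\begin{equation}\label{eq:samples}
  N\,\big\lceil 8\ln(kN/q)\big\rceil\,\big\lceil4(8M/\eta)^4\big\rceil
  =\widetilde O\big(M^4\epsilon^{-4\theta}\big)
\end{equation}
independent samples from $\mu_0$. In particular, $\widetilde O(M^4\epsilon^{-2\alpha^*\theta})$ samples suffice.
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite{KBG}, Assumption \ref{asm:rich} is applied to the inexact solutions that the algorithm computes. Read this way, it keeps every run in $S$, and (i) holds whichever solver is used for the step. Part (ii) needs only the weaker reading, that $S$ contains the exact minimizer when it exists and is unique. The theorem therefore holds under either reading.
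\end{remark}

\begin{remark}\label{rem:moment}
The factor $M^4$ is not displayed in \cite[Theorem 2]{KBG}. It is explicit in the corollary to \cite[Theorem 4]{KBG}, which supplies the sample bound there, and it is absorbed into the $\widetilde O$.

Some constant that controls the tails is unavoidable. Take $S=\Pc_2(\R)$, $J(\mu)=\frac12\int x^2d\mu$, and the oracle that always returns $x^2/2$. All three assumptions hold. Let $\mu_0$ be the point mass at $1$. Obtain $\mu_0'$ by moving mass $u\in(0,1)$ to a point chosen so that the second moment becomes $(1+2\bar\epsilon)^2$. No value of $s$ is valid for both measures, yet the laws of $n$ samples differ by at most $nu$ in total variation. Finding $s$ with probability $2/3$ in both cases thus requires $n\ge1/(3u)$, and $u$ is arbitrary.
\end{remark}

\begin{remark}
As in \cite{KBG}, samples drawn inside $\Theta$ are not counted, and the iterates are defined through exact proximal maps. Evaluating such a map consumes no samples. It is the limit of the iteration associated with \eqref{eq:fixed} below, in which each evaluation of $\nabla\phi$ at least halves the error.
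\end{remark}

\section{Computational procedures.}

This section supplies the implementation in Theorem \ref{thm:main}(ii). Fix $\mu\in\Pc_2(\R^d)$ and an $L$-smooth $\phi$, and write $g=\norm{\nabla\phi}_{L^2(\mu)}$.

\subsection{Proximal maps}

For $\lambda\ge2L$ and $x\in\R^d$, the map $z\mapsto\nabla\phi(x-z/\lambda)$ is a contraction with constant $1/2$. Let $G_\lambda(x)$ be its fixed point:
\begin{equation}\label{eq:fixed}
  G_\lambda(x)=\nabla\phi\big(x-G_\lambda(x)/\lambda\big).
\end{equation}
The function $G_\lambda$ is Borel, being a pointwise limit of continuous iterates. Set
\[
  m_\lambda=\mathrm{id}-G_\lambda/\lambda,\qquad
  \nu_\lambda=(m_\lambda)_\#\mu,\qquad
  \Gamma(\lambda)=\norm{G_\lambda}_{L^2(\mu)} .
\]

\begin{lemma}\label{lem:prox}
Let $\lambda\ge2L$ and $b\ge a\ge2L$.
\begin{enumerate}
\item[(a)] Pointwise, $\frac23\norm{\nabla\phi}\le\norm{G_\lambda}\le2\norm{\nabla\phi}$. In particular $\nu_\lambda\in\Pc_2(\R^d)$.
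\item[(b)] Pointwise, $\norm{G_a-G_b}\le(b-a)\norm{G_b}/b$.
\item[(c)] Let $D=\Gamma(\lambda)/\lambda$. Then $\Wc(\nu_\lambda,\mu)\le D$, and for every $\nu\in\Pc_2(\R^d)$,
\begin{equation}\label{eq:certificate}
  \int\phi\,d\nu_\lambda-\int\phi\,d\nu\le\frac\lambda2\big(\Wc^2(\mu,\nu)-D^2\big),
\end{equation}
with strict inequality if $\nu\ne\nu_\lambda$. Hence $\nu_\lambda$ is the unique minimizer of \eqref{eq:step} with radius $D$.
\end{enumerate}
\end{lemma}

\subsection{Estimating gradient norms}

Samples are used only to estimate $g$ and $\Gamma(\lambda)$. One estimator serves for both.

\begin{lemma}\label{lem:estimate}
Let $M,\eta>0$ and $0<q<1$, and let $Z\ge0$ be a random variable with $\Ep Z^4\le(2M)^4$. Draw $\lceil8\ln(1/q)\rceil$ groups of $\lceil4(8M/\eta)^4\rceil$ independent copies of $Z$, and compute the root mean square of each group. With probability at least $1-q$, the median of these values is within $\eta/4$ of $(\Ep Z^2)^{1/2}$.
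\end{lemma}

\subsection{A bisection algorithm}

Algorithm \ref{alg:bisect} searches the same family of measures as \cite[Algorithm 3]{KBG}, with a different interval and a different test.

\begin{algorithm}[H]
\caption{Bisection for \eqref{eq:step}}\label{alg:bisect}
\begin{algorithmic}
\Require $\mu$, $\phi$, $L$, radius $\delta$, tolerance $\eta$, bound $M$
\State $a\gets2L$, \ $b\gets2M/\delta$
\While{$(b-a)\delta>\eta/4$}
  \State $\lambda\gets(a+b)/2$, \ $\widehat\Gamma\gets$ an estimate of $\Gamma(\lambda)$
  \State \textbf{if} $\lambda\delta-\widehat\Gamma\ge\eta/4$ \textbf{then} $b\gets\lambda$ \textbf{else} $a\gets\lambda$
\EndWhile
\State \Return $\nu_b$, represented by the map $m_b$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:bisect}
Let $\eta>0$, $0<\delta\le g/(3L)$ and $M\ge\max(g,\eta)$. Algorithm \ref{alg:bisect} requests at most $\lceil\log_2(8M/\eta)\rceil$ estimates. If each has error at most $\eta/4$, the output is a $\delta\eta$-solution of \eqref{eq:step}, and it is the unique minimizer for some radius in $(0,\delta]$.
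\end{proposition}

\appendix

\section{Proof of Lemma \ref{lem:prox}}

(a) By \eqref{eq:fixed}, $\norm{G_\lambda-\nabla\phi}\le(L/\lambda)\norm{G_\lambda}\le\frac12\norm{G_\lambda}$. The triangle inequality gives both bounds.

\medskip\noindent
(b) By \eqref{eq:fixed} and $L/a\le1/2$,
\[
  \norm{G_a-G_b}\le\frac La\norm{G_a-\frac abG_b}
  \le\frac12\norm{G_a-G_b}+\frac12\,\frac{b-a}{b}\norm{G_b},
\]
which rearranges to the claim.

\medskip\noindent
(c) The distance bound is \eqref{eq:push}. Let $x,y\in\R^d$ and $m=m_\lambda(x)$, so that $\nabla\phi(m)=\lambda(x-m)$. Taylor's inequality at $m$ gives
\begin{align*}
  \phi(m)-\phi(y)&\le-\lambda\iprod{x-m}{y-m}+\frac L2\norm{y-m}^2\\
  &=\frac\lambda2\left(\norm{x-y}^2-\norm{x-m}^2\right)-\frac{\lambda-L}2\norm{y-m}^2 .
\end{align*}
Integrating against an optimal coupling of $\mu$ and $\nu$ yields \eqref{eq:certificate}. The last term makes the inequality strict unless $y=m_\lambda(x)$ almost surely, in which case $\nu=\nu_\lambda$. \qed

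\section{Proof of Lemma \ref{lem:estimate} and Proposition \ref{prop:bisect}}

\begin{proof}[Proof of Lemma \ref{lem:estimate}]
Let $\rho=(\Ep Z^2)^{1/2}$, and let $R$ be the root mean square of one group, of size $n$. Since $|R-\rho|^2\le|R^2-\rho^2|$, Chebyshev's inequality for $R^2$ gives
\[
  \mathbb P\big(|R-\rho|>\eta/4\big)\le\frac{(2M)^4}{n(\eta/4)^4}\le\frac14 .
\]
The median errs by more than $\eta/4$ only if at least half of the groups do. Hoeffding's inequality \cite{Hoeffding} states that an average of $\ell$ independent $[0,1]$-valued variables exceeds its mean by $t>0$ or more with probability at most $\exp(-2\ell t^2)$. With $t=1/4$ and $\ell=\lceil8\ln(1/q)\rceil$, this is at most $q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bisect}]
Initially $0<(b-a)\delta\le2M$, and each pass halves this quantity. This bounds the number of estimates.

Let $e(\lambda)=\lambda\delta-\Gamma(\lambda)$. Throughout the algorithm,
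\[
  e(a)\le\eta/2\qquad\text{and}\qquad e(b)\ge0 .
\]
This holds at the start, because Lemma \ref{lem:prox}(a) gives $e(2L)\le2L\delta-2g/3\le0$ and $e(2M/\delta)\ge2M-2g\ge0$. Each update preserves it, because the tested quantity is within $\eta/4$ of $e(\lambda)$.

At termination put $D=\Gamma(b)/b$. Then $0<D\le\delta$, by Lemma \ref{lem:prox}(a) and $e(b)\ge0$. Lemma \ref{lem:prox}(b) gives $\Gamma(a)-\Gamma(b)\le(b-a)D\le(b-a)\delta$, and so
\[
  e(b)=e(a)+(b-a)\delta+\Gamma(a)-\Gamma(b)\le\eta/2+2(b-a)\delta\le\eta .
\]
By Lemma \ref{lem:prox}(c), $\nu_b$ is the unique minimizer for radius $D$. It is feasible for radius $\delta$, where by \eqref{eq:certificate} its error is at most
\[
  \frac b2(\delta^2-D^2)\le b\delta(\delta-D)=\delta e(b)\le\delta\eta . \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of (i)]
Consider iteration $i$. Write $\mu=\mu_{i-1}$, $\phi=\phi_i$, $g=\norm{\nabla\phi}_{L^2(\mu)}$ and $r_j=r(\mu_j)$. By \eqref{eq:loja} and the accuracy of $\phi$ and $s$,
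\begin{equation}\label{eq:sbound}
  \tau r_{i-1}^\theta\le g+\eta\le s+2\eta .
\end{equation}
If the algorithm stops here, the right side is at most $10\eta<\tau\epsilon^\theta$, so $r_{i-1}\le\epsilon$.

Otherwise $g\ge s>8\eta$. By \eqref{eq:push}, the measure $(\mathrm{id}-\delta\nabla\phi/g)_\#\mu$ is feasible for \eqref{eq:step}. By \eqref{eq:taylor}, its value is at most $\int\phi\,d\mu-\delta g+L\delta^2/2$. Since $\mu_i$ is a $\delta\eta$-solution,
\begin{equation}\label{eq:cauchy}
  \int\phi\,d\mu_i-\int\phi\,d\mu\le-\delta g+\frac L2\delta^2+\delta\eta .
\end{equation}
Let $\gamma$ be the optimal coupling of $\mu$ and $\mu_i$ in \eqref{eq:holder}. Replace $F(\mu)$ by $\nabla\phi$ using Cauchy--Schwarz, then apply \eqref{eq:taylor} and \eqref{eq:cauchy}:
\begin{align*}
  r_i-r_{i-1}&\le\int\iprod{\nabla\phi(x)}{y-x}d\gamma+\delta\eta+T\delta^{1+\alpha}\\
  &\le\int\phi\,d\mu_i-\int\phi\,d\mu+\frac L2\delta^2+\delta\eta+T\delta^{1+\alpha}\\
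  &\le-\delta\big(g-2\eta-L\delta-T\delta^\alpha\big)\ \le\ -\tfrac12\,s\,\delta(s).
\end{align*}
The last step holds because $g\ge s$ and each of $\eta$, $L\delta$ and $T\delta^\alpha$ is at most $s/8$. Moreover $s\ge\tau r_{i-1}^\theta/2$ by \eqref{eq:sbound}. Therefore
\[
  r_{i-1}-r_i\ge\omega(r_{i-1}).
\]

Suppose that all $k$ steps are taken and $r_k>\epsilon$. Since $\omega$ is positive and increasing on $(0,\infty)$,
\[
  k\le\sum_{i=1}^k\frac{r_{i-1}-r_i}{\omega(r_{i-1})}
  \le\int_{r_k}^{r_0}\frac{dt}{\omega(t)}
  <\int_\epsilon^{r_0}\frac{dt}{\omega(t)}\le k,
\]
a contradiction. Thus $r(\mu^*)\le\epsilon$.

Finally, \eqref{eq:k} gives $1/\omega(t)\le C\max(t^{-\theta},t^{-2\theta},t^{-\alpha^*\theta})$. As $\alpha^*\ge2$, the maximum equals $t^{p-1}$ for $t\le1$, and it is at most $1$ for $t\ge1$. On $[\epsilon,r_0]$ we have $t^{p-1}\le r_0^{p_+}\epsilon^{-p_-}/t$. Integration gives \eqref{eq:iterations}.
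\end{proof}

\begin{proof}[Proof of (ii)]
Make every estimate by Lemma \ref{lem:estimate}, with fresh samples $X\sim\mu_{i-1}$ and failure probability $q/(kN)$. The lemma applies to $Z=\norm{\nabla\phi_i(X)}$ and, by Lemma \ref{lem:prox}(a), to $Z=\norm{G_\lambda(X)}$. In iteration $i$, let $s$ be the estimate of $g$ minus $\eta/4$. If $s>\sigma$, compute $\mu_i$ by Algorithm \ref{alg:bisect}. An iteration thus makes at most $N$ estimates.

Suppose that $\mu_{i-1}\in S$ and that these estimates are accurate. Then $s\le g\le s+\eta$, as required. If $s>\sigma$, then $0<\delta\le g/(8L)$, so Proposition \ref{prop:bisect} applies. It shows that $\mu_i$ is a $\delta\eta$-solution, and that $\mu_i$ is the unique minimizer for a radius at most $\Delta_2$. Hence $\mu_i\in S$ by Assumption \ref{asm:rich}. Conditionally on a past in which no estimate has failed, the next one fails with probability at most $q/(kN)$. By induction and a union bound, the whole run is correct with probability at least $1-q$.

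Each $\mu_{i-1}$ is the image of $\mu_0$ under the composition of the maps already computed. One sample from $\mu_0$ therefore yields one sample from $\mu_{i-1}$, and \eqref{eq:samples} is $N$ times the sample size in Lemma \ref{lem:estimate}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BDOW} D. Bartl, S. Drapeau, J. Ob{\l}\'oj and J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. \emph{Proc. R. Soc. A} 477, 2021. arXiv:2006.12022.

\bibitem{BNPS} J. Bolte, T. P. Nguyen, J. Peypouquet and B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. \emph{Math. Program.} 165:471--507, 2017.

\bibitem{CGT} A. R. Conn, N. I. M. Gould and Ph. L. Toint. \emph{Trust-Region Methods}. SIAM, 2000.

\bibitem{Everett} H. Everett III. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. \emph{Oper. Res.} 11:399--417, 1963.

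\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.

\bibitem{KBG} C. Kent, J. Blanchet and P. Glynn. Frank-Wolfe methods in probability space. arXiv:2105.05352, 2021.

\bibitem{KLBG} C. Kent, J. Li, J. Blanchet and P. Glynn. Modified Frank Wolfe in probability space. \emph{Advances in Neural Information Processing Systems} 34, 2021.

\bibitem{LBD} N. Lanzetti, S. Bolognani and F. D\"orfler. First-order conditions for optimization in the Wasserstein space. arXiv:2209.12197, 2022.

\bibitem{LM} G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19:1145--1190, 2019.

\bibitem{MS} J. J. Mor\'e and D. C. Sorensen. Computing a trust region step. \emph{SIAM J. Sci. Stat. Comput.} 4:553--572, 1983.

\bibitem{RQ} P. Richt\'arik and X. Qian. Broximal gradient descent in general norms: convergence without Fej\'er monotonicity. arXiv:2611.24645, 2026.

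\bibitem{SNVD} A. Sinha, H. Namkoong, R. Volpi and J. Duchi. Certifying some distributional robustness with principled adversarial training. arXiv:1710.10571, 2017.

\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{WGDS} Y. Wan, T. Gao, J. Duan and J. Sun. A Wasserstein trust-region method for smooth potential-interaction energies. arXiv:2610.08883, 2026.

\bibitem{YHP} D. Yu, S. G. Henderson and R. Pasupathy. Deterministic and stochastic Frank-Wolfe recursion on probability spaces. arXiv:2407.00307, 2024.

\bibitem{ZYG} L. Zhang, J. Yang and R. Gao. A simple and general duality proof for Wasserstein distributionally robust optimization. arXiv:2205.00362, 2022.

\end{thebibliography}

\end{document}
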